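# Sequencing Depth Thresholds and Minimax Rates for Sparse Scale-Reliant Inference

Claude

*Autonomous unpublished manuscript*

**Summary.** Sequence counts determine log-fold changes only up to a common shift, the change in total load. Gu, Chiaromonte and Silverman recover this shift from the mode of the log-fold changes. They prove consistency when the sequencing depth $\lambda$ diverges before the number of taxa $D$ does. We let both grow together, allow arbitrarily rare taxa, and determine how much depth is needed. For their estimator we give a necessary and sufficient condition, which can fail even when every expected count diverges. We then construct an estimator whose depth requirement is optimal. With $N_*$ samples in the smaller group, the shift can be estimated consistently if and only if $\lambda\gg D/\log(DN_*)$, and individual log-fold changes if and only if $\lambda\gg D/\log(1+N_*)$. The shift is therefore recoverable from two samples in which almost all taxa are unobserved. For fixed sample sizes we also find the minimax rates, up to constant factors, at every depth above these thresholds.

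**Key words:** Deconvolution; Minimax rate; Mode estimation; Partial identification; Sequencing depth.

## 1. Introduction

The number of reads in a microbiome or RNA-seq sample says nothing about the total load of the system that was sampled. Differential abundance analysis therefore needs information from outside the counts. Scale-Reliant Inference (Nixon et al., 2024) supplies it through an explicit model for the missing scale, implemented as a Scale Simulation Random Variable (SSRV).

Gu, Chiaromonte and Silverman (2025), henceforth GCS, base this model on a weak form of sparsity: the density of the log-fold changes (LFCs) peaks at zero. Their Sparse SSRV draws compositions from a Dirichlet posterior and recenters each draw at a kernel mode. Their main theorem says that the resulting Bayes estimator is consistent.

The proof sends the depth to infinity with the number of taxa fixed, and only then lets the number of taxa grow. Counting noise is thus removed before the mode is estimated. The theorem gives no rate, and it does not say whether any particular depth is adequate for a given number of taxa.

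We strengthen it in three ways. First, we prove consistency of the Sparse SSRV in the joint limit, under a depth condition that is also necessary. Second, we find the smallest depth at which any method can be consistent, for fixed or growing sample sizes, and give an estimator that succeeds at that depth. Third, for fixed sample sizes, we show that the same estimator attains the minimax rate without knowing exactly how sharp the peak is or how many taxa are rare.

Section 2 sets out the model and Section 3 reviews related results. Section 4 contains the estimator and the theorems, and Section 5 discusses their limits. Proofs are in the Supplementary Sections.

## 2. An Overview of the Model and the Sparse SSRV

A *system* is the law of a positive $D\times N$ matrix $W$ of absolute abundances. Sample $n$ has scale $W^\perp_n=\sum_dW_{dn}$ and composition $W^\parallel_{dn}=W_{dn}/W^\perp_n$. Given $W$, we observe independent columns
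$$Y_{\cdot n}\sim\mathrm{Multinomial}(\lambda_n,W^\parallel_{\cdot n}).$$

There are $N_1$ cases ($x_n=1$) and $N_0$ controls ($x_n=0$). Put $c_n=1/N_1$ for cases and $c_n=-1/N_0$ for controls. The LFC of taxon $d$ is
$$\theta_d=\sum_nc_n\log W_{dn}=\theta^\parallel_d+\theta^\perp,\qquad \theta^\parallel_d=\sum_nc_n\log W^\parallel_{dn},\qquad\theta^\perp=\sum_nc_n\log W^\perp_n .$$
We write
$$N_*=\min(N_0,N_1),\quad \lambda=\min_n\lambda_n,\quad m=\lambda/D,\quad V_{dn}=DW^\parallel_{dn},\quad \mu_{dn}=\lambda_nW^\parallel_{dn}.$$
Thus $m$ is the number of reads per taxon, and $V_{dn}$ is abundance relative to the average taxon.

We use three conditions.

**(A1) Sparse system.** The $\theta_d$ are independent draws from a uniformly continuous density $g$ with its unique mode at zero.

**(A2) Rare taxa.** For some $\gamma,B>0$, we have $P(V_{dn}\le u)\le Bu^\gamma$ for all $d$, $n$ and $u>0$.

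**(A3) Shape of the peak.** For some $\beta,R>0$, we have $g\le R$ and, for all $t$,
$$R^{-1}(|t|\wedge1)^\beta\le g(0)-g(t)\le R|t|^\beta .$$

Condition (A1) is the assumption of GCS. Condition (A2) places no positive lower bound on the proportions and does not exclude dominant taxa. It holds for symmetric Dirichlet compositions with parameter $\gamma$, and for every $\gamma$ when the rows of $W$ are independent copies of a log-normal vector. Baseline abundance may depend on effect size in any way, and samples in one group need not resemble each other. Condition (A3) is not needed for consistency. A quadratic peak has $\beta=2$, and a cusp has $\beta\le1$.

Let $\mathcal P=\mathcal P(\beta,\gamma,R,B)$ be the class of systems satisfying all three conditions. All limits are as $D\to\infty$. In statements about one sequence of systems, $g$, $\gamma$ and $B$ are fixed. In statements that are uniform over $\mathcal P$, the density $g$ may vary with $D$. Statements about $\theta_d$ hold for each $d$.

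Positive results allow unequal depths. Negative results take $\lambda_n=\lambda$ and cover randomized estimators. When they concern $\mathcal P$, they assume that $R$ and $B$ exceed constants depending only on $\beta$ and $\gamma$.

### 2.1 The Sparse SSRV

Fix $\alpha>0$, a compact interval $I$, and a bandwidth $h=h(D)$ with $h\to0$ and $Dh^2\to\infty$. Draw each composition from $\mathrm{Dirichlet}(Y_{\cdot n}+\alpha\mathbf 1_D)$, and let $\tilde\theta^\parallel$ be the resulting compositional LFCs. Let $\psi(\tilde\theta^\parallel)$ maximize their Gaussian kernel density estimate over $I$. The Bayes estimator of GCS is
$$\bar\theta^\perp=-E\{\psi(\tilde\theta^\parallel)\mid Y\},\qquad\bar\theta_d=E(\tilde\theta^\parallel_d\mid Y)+\bar\theta^\perp .$$

## 3. Reviewing Related Results

**Modes of observed variables.** Kernel mode estimation is due to Parzen (1962), and LinDA (Zhou et al., 2022) applied it to compositional bias before GCS. If the $\theta_d$ were observed, the minimax rate under a condition like (A3) would be $D^{-1/(2\beta+1)}$. This was proved by Donoho and Liu (1991) for $\beta=2$ and by Arias-Castro, Qiao and Zheng (2022) in general. We take from the latter paper both the peak condition and the idea of adapting to $\beta$ by successive refinement.

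**Deconvolution and mixtures of counts.** Deconvolving kernels and lower bounds from oscillating perturbations are classical (Carroll and Hall, 1988; Stefanski and Carroll, 1990; Fan, 1991). Rachdi and Sabre (2000) estimate a mode under additive noise. Zhang (1995) and Hengartner (1997) estimate Poisson mixing densities.

The closest recent results are those of Fathallah (2026) for Poisson mixtures and Lee and Kennedy (2026) for binomial mixtures. Both give minimax rates for a smooth mixing density as the exposure grows, with a logarithmic gain in resolution of the kind found by Vinayak et al. (2019). Both concern one latent parameter on a known compact interval. Here the target is the mode of a log-contrast of $N$ intensities, whose joint law need not have a density. The intensities have no fixed upper or lower bound, and the exposure $m$ may tend to zero.

**Large alphabets.** Sample sizes of order $D/\log D$ are known to govern the estimation of entropy and support size (Valiant and Valiant, 2011; Wu and Yang, 2019). Related gains hold for divergences (Han, Jiao and Weissman, 2016; Bu et al., 2018) and for several populations (Raghunathan, Valiant and Zou, 2017). Polyanskiy and Wu (2019) obtain bounds for such problems by complex analysis. Our logarithmic gain is an instance of this phenomenon. To our knowledge, the thresholds for the mode-defined scale and the rates with rare taxa have not been obtained before.

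## 4. Estimating Scale at Finite Depth

### 4.1 Consistency of the Sparse SSRV in the Joint Limit

**Theorem 1.** *Fix $N_0$ and $N_1$. Consider sequences of systems that satisfy (A1) and $P(-\theta^\perp\in I)\to1$.*

*(i) Suppose that, for every $\eta>0$,*
$$\max_{d,n}E\exp(-\eta h^2\mu_{dn})=o(h).\tag{1}$$
*Then $\bar\theta^\perp-\theta^\perp\to0$ and $\bar\theta_d-\theta_d\to0$ in probability.*

*(ii) Fix $\gamma$, let the depths be equal, and let $I$ contain a neighborhood of zero. Then $\bar\theta_d$ is consistent for all such sequences satisfying (A2) if and only if*
$$mh^{2+1/\gamma}\to\infty .$$

For fixed $D$, the left side of (1) vanishes as $\lambda\to\infty$. Part (i) therefore contains the iterated limit of GCS, with no added assumption on abundances. For the usual choice $h\asymp D^{-1/5}$, part (ii) requires $\lambda\gg D^{7/5+1/(5\gamma)}$.

The failure in part (ii) comes from unequal noise. Posterior draws for rare taxa spread over the draws for neighboring abundant taxa and create a false peak. This happens even when all expected counts diverge.

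### 4.2 A Deconvolving Scale Estimator

Posterior sampling adds a second layer of noise to the counts. We replace it by a signed kernel that removes part of the first layer.

**The kernel.** Let $\widehat\Psi\ge0$ be smooth and even, supported in $[-1,1]$, and equal to one near zero. Put $\Psi(z)=(2\pi)^{-1}\int\widehat\Psi(\omega)e^{i\omega z}d\omega$ and $\Psi_\sigma(z)=\sigma\Psi(\sigma z)$. For a count $y$ and $s>0$, define
$$k_\sigma(y,s)=2\sum_{i=0}^y\frac{y!}{(y-i)!\,(2i)!}\,\Psi_\sigma^{(2i)}(s).\tag{2}$$
Here $s$ represents the square root of a Poisson mean. If $Y\sim\mathrm{Poisson}(\nu)$, then
$$Ek_\sigma(Y,s)=\Psi_\sigma(s-\sqrt\nu)+\Psi_\sigma(s+\sqrt\nu).\tag{3}$$
On average, the kernel locates $\sqrt\nu$ to within $1/\sigma$, as if the depth had been multiplied by $\sigma^2$. Its total variation is $O(e^{\sigma^2})$, uniformly in the count. Averaging over taxa allows $\sigma^2$ to be of logarithmic order.

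**Thinning and blocks.** Fix $\kappa\in(0,1/4]$ and $A>0$. From each sample retain at random a $\mathrm{Poisson}(\lambda/2)$ number of reads, or all reads if there are too few. Call the retained counts $Y'$. Put
$$\Omega=\min\{D,m\log(DN_*)\},\qquad J=\big\lceil\sqrt{\log(e+\Omega)}\,\big\rceil,\qquad J_i=\min(J,N_i).$$
Choose uniformly at random $Q=\min_i\lfloor N_i/J_i\rfloor$ disjoint blocks, each with $J_0$ controls and $J_1$ cases. When $N$ is fixed and $\Omega\to\infty$, there is eventually one block containing every sample.

**The density estimate.** For a block $S$, let $\vartheta_S(s)$ be the mean of $\log s_n^2$ over its cases minus the mean over its controls. Let $K$ be a smooth density supported in $[-1,1]$ and maximal at zero. With $\sigma^2=\max\{1,\kappa\log(DN_*)/(J_0+J_1)\}$, define
$$\hat p_h(t)=\frac1{DQh}\sum_{d,S}Z_{dS}(t),\qquad Z_{dS}(t)=\int_{(0,\infty)^S}K\Big(\frac{t-\vartheta_S(s)}h\Big)\prod_{n\in S}k_\sigma(Y'_{dn},s_n)\,ds .$$

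**The shift.** Put $h_j=2^{-j}J^{-1/5}$ for $0\le j\le\lceil\log_2D\rceil$. Let $t_j$ maximize $\hat p_{h_j}$ over the grid $\mathcal T=D^{-1}\mathbb Z\cap[-D,D]$. Set $\hat t_0=t_0$, and let $\hat t_j$ be the point of $[\hat t_{j-1}-Ah_j,\ \hat t_{j-1}+Ah_j]$ nearest to $t_j$. The estimator $\hat\theta^\perp$ is minus the last $\hat t_j$. By construction,
$$|\hat\theta^\perp+\hat t_j|\le Ah_j\quad\text{for every }j.\tag{4}$$

**The LFCs.** With $\sigma_1^2=\max\{1,\tfrac14\log N_*\}$, put
$$\ell(y)=\int_0^\infty k_{\sigma_1}(y,s)\log s^2\,ds,\qquad\hat\theta^\parallel_d=\sum_nc_n\ell(Y'_{dn}),\qquad\hat\theta_d=\hat\theta^\parallel_d+\hat\theta^\perp .$$

### 4.3 Depth Thresholds and Minimax Rates

**Theorem 2.** *Let $N_0$, $N_1$ and $\lambda$ depend on $D$ in any way such that $\log N=o(\sqrt D)$.*

*(i) Suppose that*
$$\lambda\log(DN_*)/D\to\infty.\tag{5}$$
*Then $\hat\theta^\perp$ is consistent under (A1) and (A2), and uniformly consistent over $\mathcal P$. If (5) fails, no estimator of $\theta^\perp$ is uniformly consistent over $\mathcal P$.*

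*(ii) The same statements hold for $\hat\theta_d$ and $\theta_d$, with (5) replaced by*
$$\lambda\log(1+N_*)/D\to\infty.\tag{6}$$

*The consistency statements also hold if the density in (A1) is replaced by any distribution whose unique heaviest atom is at zero.*

The last sentence covers taxa that are exactly unchanged, even if they are a small minority. GCS include such distributions in their notion of sparsity, but their theorem requires a continuous density.

The thresholds do not depend on $\beta$ or $\gamma$, but the rates do. Put
$$r_D=D^{-1/(2\beta+1)}+\Big(\frac D{\lambda\log D}\Big)^{a},\qquad a=\frac\gamma{2\gamma+\beta+1}.$$

**Theorem 3.** *Fix $N_0$ and $N_1$, and choose the tuning constants so that*
$$(2+7\gamma)\kappa<\frac\beta{2\beta+1},\qquad A\ge3(1+2^{2\beta+1}R^2)^{1/\beta}.\tag{7}$$

*(i) If $m\log D\to\infty$, then $r_D$ is the minimax rate for $\theta^\perp$, and $\hat\theta^\perp$ attains it. That is,*
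$$\lim_{M\to\infty}\limsup_{D\to\infty}\sup_{\mathcal P}P(|\hat\theta^\perp-\theta^\perp|>Mr_D)=0,$$
*and, for some $c>0$,*
$$\liminf_{D\to\infty}\ \inf_{\check\theta}\ \sup_{\mathcal P}P(|\check\theta-\theta^\perp|\ge cr_D)\ge\tfrac14,$$
*where the infimum is over all estimators.*

*(ii) If $m\to\infty$, the minimax rate for $\theta_d$ in the same sense is $r_D+m^{-1/2}$, and $\hat\theta_d$ attains it.*

One pair $(\kappa,A)$ satisfies (7) throughout any compact set of positive $(\beta,\gamma,R)$. The estimator adapts over that set with no logarithmic loss.

The exponent $a$ has a simple interpretation. Moving the mode by $\delta$ requires altering a fraction $\delta^{\beta+1}$ of the taxa. Under (A2), those taxa can have relative abundance $u=\delta^{(\beta+1)/\gamma}$. The distribution of their LFCs can then be resolved only to $(mu\log D)^{-1/2}$. Equating this with $\delta$ gives the second term of $r_D$.

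**Corollary 1.** *In the setting of Theorem 3(ii), add to the Dirichlet draw $\tilde\theta^\parallel_d$ a scale draw with conditional mean $\hat\theta^\perp$ and variance $O(r_D^2)$. Call the sum $\tilde\theta_d$. For every $M_D\to\infty$,*
$$P\{|\tilde\theta_d-\theta_d|>M_D(r_D+m^{-1/2})\mid W,Y\}\to0$$
*in probability, uniformly over $\mathcal P$.*

## 5. Discussion

Three depth requirements emerge when the sample sizes are fixed. The shift needs $\lambda\gg D/\log D$. An individual LFC needs $\lambda\gg D$. The Sparse SSRV needs $\lambda\gg Dh^{-2-1/\gamma}$, so it reaches the second threshold only if its bandwidth decreases slowly enough. Its bandwidth should therefore depend on depth as well as on the number of taxa.

Theorem 2 also shows that replication is a poor substitute for depth when compositions vary freely within groups. Additional samples lower the required depth only logarithmically.

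The results have limits. The exact rates are for fixed $N$, the setting of the GCS theorem, and for growing $N$ we determine only the thresholds. The tuning was chosen for the proofs, and we have not studied finite-sample performance. The scale draw in Corollary 1 uses the counts directly, so it is an empirical Bayes construction and lacks the conditional independence of a strict SSRV. The corollary gives contraction, but it does not establish coverage of credible intervals.

## Supplementary Section 1. Lemmas and Proofs for the Upper Bounds

The constants $c,C>0$ may change from line to line. They do not depend on $D$ or $\lambda$, and they depend on $N_0,N_1$ only where these are fixed.

Under (5) and $\log N=o(\sqrt D)$, we have $\lambda\gg\sqrt D\gg\log N$. The thinning runs out of reads with probability at most $Ne^{-\lambda/6}\to0$. We may therefore assume that, given $W$, the $Y'_{dn}$ are independent Poisson variables with means $\nu_{dn}=mV_{dn}/2$.

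The function $\Psi$ is even and entire. It has integral one, and its moments of positive order vanish. Integration by parts gives, for every $j$,
$$|\Psi(z)|\le C_j(1+|z|)^{-j}e^{|\operatorname{Im}z|}.\tag{8}$$

**Lemma 1.** *For $\sigma\ge1$, identity (3) holds, $\int_0^\infty k_\sigma(y,s)\,ds=1$, and, for every $j$,*
$$|k_\sigma(y,s)|\le C_je^{\sigma^2}(1+|s-\sqrt y|)^{-j}.$$

*Proof.* The function $F_s(z)=\Psi_\sigma(s-\sqrt z)+\Psi_\sigma(s+\sqrt z)$ is entire in $z$. By (2), $k_\sigma(y,s)$ is the $y$th derivative of $e^zF_s(z)$ at zero. Taylor's formula gives (3).

For $y=0$ the kernel is $2\Psi_\sigma(s)$, and the other claims are immediate. For $y\ge1$, Cauchy's formula on $|z|=y$ gives
$$k_\sigma(y,s)=\frac{y!\,e^y}{2\pi y^y}\int_{-\pi}^\pi e^{y(e^{i\phi}-1-i\phi)}F_s(ye^{i\phi})\,d\phi .$$
Evenness and a contour shift give $\int_0^\infty F_s(z)\,ds=1$ for every $z$. Integrating the display over $s$ therefore gives the $y$th derivative of $e^z$ at zero, which is one.

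Put $v=\sqrt y\,\phi$. The prefactor is at most $C\sqrt y$, and the exponential has modulus at most $e^{-2v^2/\pi^2}$. Also $|\sqrt y\,e^{i\phi/2}-\sqrt y|\le|v|/2$. By (8),
$$|k_\sigma(y,s)|\le C_j\sigma(1+|s-\sqrt y|)^{-j}\int(1+|v|)^je^{\sigma|v|/2-2v^2/\pi^2}dv .$$
Since $\sigma|v|/2-v^2/\pi^2\le\pi^2\sigma^2/16$ and $\pi^2<16$, the bound follows. ∎

Write $\theta^\parallel_{dS}=\vartheta_S(\sqrt{\nu_{d\cdot}})$ for the compositional LFC within block $S$. Let $E_W$ denote expectation given $W$ and the blocks.

**Lemma 2.** *Under (A2), for $h\le1$,*
$$E\sup_t\big|E_WZ_{dS}(t)-K\{(t-\theta^\parallel_{dS})/h\}\big|\le C^{|S|}(m\sigma^2h^2)^{-\gamma}.$$

*Proof.* Since $\vartheta_S$ is even in each coordinate, (3) gives
$$E_WZ_{dS}(t)=\int_{\mathbb R^S}F(z)\prod_{n\in S}\Psi(z_n)\,dz,\qquad F(z)=K\Big(\frac{t-\vartheta_S(\sqrt{\nu_{d\cdot}}+z/\sigma)}h\Big).$$
Fix an integer $j>2\gamma$, and let $F_0$ be the Taylor polynomial of $F$ at zero of degree $j-1$. Its integral against $\prod\Psi(z_n)$ is $F(0)$.

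Put $\rho=\min_{n\in S}\sqrt{\nu_{dn}}$ and $\zeta=\|z\|_\infty/(\sigma\rho h)$. The absolute weights in $\vartheta_S$ sum to two. Hence, if $\zeta\le1/2$, the $i$th derivative of $v\mapsto F(vz)$ on $[0,1]$ is at most $C_i\zeta^i$ in absolute value. This gives $|F-F_0|\le C\zeta^j$.

If $\zeta>1/2$, the same inequality holds, because $F$ is bounded and the degree-$i$ part of $F_0$ is at most $C_i\zeta^i$ by homogeneity. Using also the boundedness of $F$, the supremum in the lemma is at most
$$C^{|S|}\min\{1,(\sigma\rho h)^{-j}\}.$$
By (A2), $P(\rho^2\le v)\le|S|B(2v/m)^\gamma$. Integrating this tail bound, with $j>2\gamma$, proves the lemma. ∎

**Lemma 3.** *For every $W$,*
$$E_W|\hat\theta^\parallel_d-\theta^\parallel_d|\le C\sum_n|c_n|\log\Big(1+\frac1{\sigma_1\sqrt{\nu_{dn}}}\Big)+CN_*^{-1/4}\Big(\sum_n\frac{|c_n|}{1+\nu_{dn}}\Big)^{1/2}.$$

*Proof.* For $b>0$,
$$\int\big|\log|1+z/b|\big|\,(1+|z|)^{-3}dz\le C\log(1+1/b).\tag{9}$$
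For $b\ge1$, the region $|z|\le b/2$ contributes $O(1/b)$ and its complement contributes $O(1/b^2)$. For $b<1$, use $\log|1+z/b|=\log|b+z|-\log b$.

Let $Y\sim\mathrm{Poisson}(\nu)$. By (3) and (9),
$$|E\ell(Y)-\log\nu|\le C\log\{1+1/(\sigma_1\sqrt\nu)\}.$$
By Lemma 1 and (9),
$$|\ell(y)-\log(y\vee1)|\le Ce^{\sigma_1^2}(y\vee1)^{-1/2}.$$
We have $E(Y\vee1)^{-1}\le C/(1+\nu)$. The Poisson Poincaré inequality, $\operatorname{Var}f(Y)\le\nu E\{f(Y+1)-f(Y)\}^2$, gives the same bound for $\operatorname{Var}\log(Y\vee1)$. Thus
$$\operatorname{Var}\ell(Y)\le Ce^{2\sigma_1^2}/(1+\nu)\le C\sqrt{N_*}/(1+\nu).$$
Sum over the independent samples, using $\theta^\parallel_d=\sum c_n\log\nu_{dn}$ and $c_n^2\le|c_n|/N_*$. ∎

Put $K_h=h^{-1}K(\cdot/h)$ and $p_h(u)=D^{-1}\sum_dK_h(u-\theta_d)$. This is the density estimate based on the unobserved LFCs.

**Lemma 4.** *Assume (A1) and $g\le R$. Let $\epsilon>0$, $h\le1$ and $Dh^{2\beta+1}\ge1$. With probability at least $1-C_\epsilon/(Dh^{2\beta+1})$,*
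$$|p_h(u)-K_h*g(u)|\le\epsilon\{h\vee(|u|\wedge1)\}^\beta\quad\text{for all }u.$$

*Proof.* Let $e=p_h-K_h*g$, and fix $q\ge2$ with $q\beta>1$. For $i\in\mathbb Z$ put
$$w_i=h^{-1}P\{(i-1)h\le\theta_1\le(i+2)h\}.$$
Then $w_i\le3R$ and $\sum_iw_i=3/h$. For $u\in[ih,(i+1)h]$, Rosenthal's inequality gives
$$E|e(u)|^q+h^qE|e'(u)|^q\le C(Dh)^{-q}\{(Dhw_i)^{q/2}+Dhw_i\}\le C(Dh)^{-q/2}w_i .$$
On this interval, $\sup|e|^q\le Ch^{-1}\int(|e|^q+h^q|e'|^q)$. By Markov's inequality, the failure probability is at most
$$C_\epsilon(Dh)^{-q/2}\sum_iw_i\big[\{(|i|+1)h\}^{-q\beta}+1\big]\le C_\epsilon(Dh^{2\beta+1})^{-q/2}.\qquad∎$$

**Proof of sufficiency in Theorem 2.** We have $D^{-1}\sum_dV_{dn}=1$, and $\log^2v\le v$ for $v\ge1$. Together with (A2), this gives
$$D^{-1}\sum_dE\log^2V_{dn}\le C.\tag{10}$$
Hence $\max_d|\theta^\parallel_d|=O_p(\sqrt D)$. With probability tending to one, some $\theta_d$ lies in $[-1,1]$, so $\theta^\perp=O_p(\sqrt D)$. In particular, $\mathcal T$ contains a point within $1/D$ of $-\theta^\perp$ with probability tending to one.

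Take $h=h_0=J^{-1/5}$. Under (5), $\Omega\to\infty$, $J\to\infty$ and $C^J=\Omega^{o(1)}$. We compare $\hat p_h(t)$ with $p_h(t+\theta^\perp)$ in three steps.

*Fluctuation.* Given $W$ and the blocks, the $Z_{dS}(t)$ are independent. By Lemma 1 they are bounded by $C^J(DN_*)^\kappa$. Since $Q\ge N_*/(2J)$, Hoeffding's inequality gives
$$\max_{\mathcal T}|\hat p_h-E_W\hat p_h|=O_p\{C^J(DN_*)^{-1/4}\sqrt{\log D}\}=o_p(1).$$

*Bias.* We have $m\sigma^2\ge\kappa\Omega/(2J)$. By Lemma 2, $E_W\hat p_h(t)$ is uniformly within $O_p(C^J\Omega^{-\gamma})=o_p(1)$ of
$$(DQ)^{-1}\sum_{d,S}K_h(t-\theta^\parallel_{dS}).$$

*Blocks.* From each group, a block contains either every sample or a simple random sample of size $J$. By (10),
$$D^{-1}\sum_dE(\theta^\parallel_{dS}-\theta^\parallel_d)^2\le C/J.$$
Replacing $\theta^\parallel_{dS}$ by $\theta^\parallel_d$ therefore costs $O_p(h^{-2}J^{-1/2})=o_p(1)$, uniformly in $t$.

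Finally, integration by parts and the Dvoretzky–Kiefer–Wolfowitz inequality give $\|p_h-K_h*g\|_\infty=O_p(h^{-1}D^{-1/2})$. Altogether,
$$\max_{t\in\mathcal T}|\hat p_h(t)-K_h*g(t+\theta^\perp)|=o_p(1).\tag{11}$$

Now $K_h*g(u)\ge g(0)-o(1)$ for $|u|\le h$. For each $\epsilon>0$, its supremum over $|u|\ge\epsilon$ eventually stays below $g(0)$ by a positive constant. Thus $t_0+\theta^\perp\to0$ in probability, and (4) gives $\hat\theta^\perp-\theta^\perp\to0$. Every step is uniform over $\mathcal P$.

Suppose instead that the LFCs have a law $G$ whose unique heaviest atom is at zero. Then (11) holds with $G$ in place of $g$. For $|u|\le1/D$, we have $hK_h*G(u)\ge K(0)G\{0\}-o(1)$. By tightness and compactness,
$$\limsup_{h\to0}\sup_{|u|\ge\epsilon}hK_h*G(u)\le K(0)\max_{u\ne0}G\{u\}<K(0)G\{0\}.$$
The same conclusion follows.

For part (ii), condition (6) implies both (5) and $m\sigma_1^2\to\infty$. By (A2), the first term in Lemma 3 tends to zero in mean. Every subsequence has a further subsequence on which $N_*\to\infty$ or $m\to\infty$, so the second term does too. ∎

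**Proof of the upper bounds in Theorem 3.** For large $D$ there is one block, so we write $Z_d$ for $Z_{dS}$. We have $\sigma^2\asymp\log D$, and the product kernel has total variation at most $CD^\kappa$.

Put $\epsilon=1/(2^{\beta+2}R)$ and fix $M\ge1$. Consider the bandwidths $h=h_j\ge Mr_D$. For large $D$ they include $h_0$, because $r_D\le C\Omega^{-c}$. The smallest of them is less than $2Mr_D$. Each satisfies
$$Dh^{2\beta+1}\ge1,\qquad Dh^{\beta+1}\ge D^{\beta/(2\beta+1)},\qquad(mh^2\log D)^{-\gamma}\le h^{\beta+1}(r_D/h)^{2\gamma+\beta+1}.\tag{12}$$

*Bias and variation of the LFCs.* Apply Lemma 2, Markov's inequality and (12), together with Lemma 4, and sum over the bandwidths. Outside an event of probability $C/M$, the conclusion of Lemma 4 and the bound
$$\sup_t|E_W\hat p_h(t)-p_h(t+\theta^\perp)|\le\epsilon h^\beta/2\tag{13}$$
hold at all these bandwidths. In that case $p_h\le R+\epsilon$, so every interval of length $4h$ contains at most $CDh$ of the $\theta^\parallel_d$.

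*Counting noise.* Call taxon $d$ *deep* at bandwidth $h$ if $h\min_n\sqrt{\nu_{dn}}\ge D^{3\kappa}$. By (A2) and (12), the expected number of other taxa is at most $CDh^{\beta+1}D^{6\kappa\gamma}(\log D)^\gamma$. With probability tending to one, their number is at most $Dh^{\beta+1}D^{7\kappa\gamma}$ at all the bandwidths. Each has conditional variance $\operatorname{Var}_WZ_d(t)\le CD^{2\kappa}$.

Consider a deep taxon. Chernoff's bound gives
$$P\big(|\sqrt{Y'_{dn}}-\sqrt{\nu_{dn}}|>D^\kappa\mid W\big)\le2e^{-D^{2\kappa}}.$$
By Lemma 1 with $j$ large, the product kernel has total variation $O(1/D)$ outside the set where $|s_n-\sqrt{Y'_{dn}}|\le D^\kappa$ for all $n$. If $|s_n-\sqrt{\nu_{dn}}|\le2D^\kappa$ for all $n$, then $|\vartheta_S(s)-\theta^\parallel_d|\le ChD^{-2\kappa}$.

The product kernel integrates to one and $K$ is Lipschitz. Hence, outside an event of conditional probability at most $2Ne^{-D^{2\kappa}}$,
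$$\big|Z_d(t)-K\{(t-\theta^\parallel_d)/h\}\big|\le CD^{-\kappa}\mathbf 1\{|t-\theta^\parallel_d|\le2h\}+C/D .$$
Summing over both kinds of taxa gives
$$\sum_d\operatorname{Var}_WZ_d(t)\le CD^{1-2\kappa}h+CD^{(2+7\gamma)\kappa}Dh^{\beta+1}.$$
By (7), (12) and Bernstein's inequality, $\sum_dZ_d(t)$ deviates from its conditional mean by more than $\epsilon Dh^{\beta+1}/2$ with probability at most $2\exp(-D^c)$, for large $D$. A union bound covers all grid points and bandwidths.

*Locating the mode.* Combine this with (13) and Lemma 4, and write $u=t+\theta^\perp$. With probability at least $1-C/M-o(1)$, for all these bandwidths and all $t\in\mathcal T$,
$$|\hat p_h(t)-K_h*g(u)|\le2\epsilon\{h\vee(|u|\wedge1)\}^\beta .$$
There is a grid point with $|u|\le h$, and there (A3) gives
$$\hat p_h(t)\ge g(0)-(2^\beta R+2\epsilon)h^\beta.$$
If $|u|\ge2h$, then $K_h*g(u)\le g(0)-4\epsilon(|u|\wedge1)^\beta$, so
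$$\hat p_h(t)\le g(0)-2\epsilon(|u|\wedge1)^\beta.$$
Since $h\le h_0\to0$, it follows that $|t_j+\theta^\perp|\le Ah_j/3$ at each of these bandwidths.

Consequently $|t_j-t_{j-1}|\le Ah_j$, and by induction $\hat t_j=t_j$ at each of them. Applying (4) at the smallest gives $|\hat\theta^\perp-\theta^\perp|\le3AMr_D$. This proves the upper bound in (i).

For fixed $N$, Lemma 3 and (A2) give $\hat\theta^\parallel_d-\theta^\parallel_d=O_p(m^{-1/2})$ uniformly over $\mathcal P$. This proves the upper bound in (ii). ∎

## Supplementary Section 2. Lemmas and Proofs for the Lower Bounds

By exchanging the groups, assume $N_1=N_*$. Extra reads can always be discarded, so we may also assume $m\log(DN_*)\ge1$. Then $Ne^{-\lambda/4}\to0$.

In every system below, $W_{\cdot n}$ is proportional to the $n$th column of a matrix $U$ with independent, identically distributed rows. With probability tending to one, at least half of these rows have all entries above a constant $c_0$.

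Put $m'=4m/c_0$, and give the estimator independent $\mathrm{Poisson}(m'U_{dn})$ counts. With probability tending to one, every sample has at least $\lambda$ reads, and choosing $\lambda$ of them at random reproduces the multinomial experiment. Lower bounds in this Poisson experiment therefore transfer to ours, with an $o(1)$ loss in probability.

Let $\Xi$ be the probability density proportional to $\Psi(z/2)^2$. It is even, is positive on $[-1,1]$, and satisfies (8). Its Fourier transform is nonnegative and supported in $[-1,1]$. Write $\operatorname{poi}(y;\nu)=e^{-\nu}\nu^y/y!$.

**Lemma 5.** *For every polynomial $\Pi$, real $z_0$ and $\tau>0$,*
$$\sum_{y\ge0}\Big|\int\Pi(z)\,\Xi(z)\,e^{2iz}\operatorname{poi}\{y;(z_0+\tau z)^2\}\,dz\Big|\le Ce^{-1/(8\tau^2)}.$$
*The constant depends only on the degree of $\Pi$ and a bound on its coefficients.*

*Proof.* For complex $w$,
$$\sum_y|\operatorname{poi}(y;w^2)|=e^{|w|^2-\operatorname{Re}w^2}=e^{2(\operatorname{Im}w)^2}.$$
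Shift each integral to the line $\operatorname{Im}z=v>0$, as (8) permits. The sum is then at most $C\exp(v-2v+2\tau^2v^2)$. Take $v=1/(4\tau^2)$. ∎

For small $\delta>0$, put $p=\delta^{\beta+1}$ and $u=p^{1/\gamma}$. We need two laws, labeled $+$ and $-$, for a row $(U_1,\dots,U_N)$. Their LFC densities $q_\pm$ must be continuous, vanish at infinity, and satisfy
$$q_\pm\le C/\delta,\qquad\pm(q_+-q_-)(t)\ge c/\delta\ \text{ for }|t\mp\delta|\le\delta/2,\qquad E(U_n/u)^j\le C_j\ \text{ for }j\ge-\gamma.\tag{14}$$
Let $\Delta$ be the total variation distance between the two laws of the row's Poisson counts.

**Lemma 6.** *For all small $\delta$ there are two such pairs, with constants depending only on $\beta$ and $\gamma$.*

*(a) The first exists for every $N_1$ and has $\Delta\le C\exp\{-c/(N_1mu\delta^2)\}$.*

*(b) The second exists when $N_1$ is large enough in terms of $\delta$, and has $\Delta\le CN_1\exp\{-c/(mu)\}$.*

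*Proof.* Fix an integer $L\ge\gamma$. In both pairs, $U_n=u$ for every control. The support of the Fourier transform of $\Xi$ implies $\int\Pi(z)\Xi(z)e^{2iz}dz=0$ for all polynomials $\Pi$. The normalizing constants below are therefore the same for both signs, and they are bounded above and away from zero. The moment bounds in (14) follow from $L\ge\gamma$ and the rapid decay of $\Xi$.

(a) Draw $\xi$ from the density $f_\pm$ proportional to
$$(1+\delta z)^{2L}\,\Xi(z)\,(1\pm\sin2z).$$
Put $U_n=u(1+\delta\xi)^2$ for every case. Then
$$q_\pm(t)=\frac{e^{t/2}}{2\delta}\Big\{f_\pm\Big(\frac{e^{t/2}-1}\delta\Big)+f_\pm\Big(\frac{-e^{t/2}-1}\delta\Big)\Big\}.$$
This is continuous, vanishes at infinity, and is at most $C/\delta$. As $\delta\to0$,
$$\delta(q_+-q_-)(2\delta z)\to\Xi(z)\sin2z$$
uniformly on $[-1,1]$, which gives (14). The total of the case counts is sufficient for $\xi$. Apply Lemma 5 to it, with $\tau^2=N_1m'u\delta^2$.

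(b) First,
$$\int z^{2L}\log(z^2)\,\Xi(z)\cos2z\,dz\ne0.$$
Indeed, away from the origin, the Fourier transform of $z^{2L}\log z^2$ is a nonzero multiple of $|\omega|^{-2L-1}$. That of $\Xi(z)\cos2z$ is nonnegative, nonzero and supported in $1\le|\omega|\le3$.

There are therefore constants $b$ and $\ell_0$ such that the densities proportional to
$$z^{2L}\,\Xi(z)\,(1\pm b\delta\cos2z)$$
give $E_\pm\log\xi^2=\ell_0\pm\delta$. Draw $\xi_n$ independently from this density for each case. Draw $\zeta$ independently from the symmetric triangular density on $[-\delta,\delta]$, and put $U_n=ue^{\zeta-\ell_0}\xi_n^2$.

The LFC is $\zeta$ plus an independent term that tends in probability to $\pm\delta$ as $N_1\to\infty$. Thus $q_\pm$ is continuous, vanishes at infinity, is at most $1/\delta$, and converges uniformly to the triangular density centered at $\pm\delta$. This gives (14). Given $\zeta$, apply Lemma 5 to each case, with $\tau^2=m'ue^{\zeta-\ell_0}$, and sum the bounds. ∎

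**Lemma 7.** *Take a pair satisfying (14), where $\delta$ is sufficiently small and may depend on $D$. Suppose that $D\Delta\to0$. For large $D$, every estimator of $\theta^\perp$ errs by at least $\delta/2$ with probability at least $1/4$ under some system in $\mathcal P$. The same holds for $\theta_d$.*

*Proof.* Let $\varrho(t)=\min(|t-\delta|,|t+\delta|)$, and put
$$f=\{H-\varrho^\beta-p\max(q_+,q_-)\}_+,\qquad g_\pm=f+pq_\pm,$$
with $H$ chosen so that $\int f=1-p$. For small $\delta$, $H$ is bounded above and away from zero, and $f$ is supported in a fixed bounded interval.

Under hypothesis $\pm$, each row of $U$ is independently *hidden* with probability $p$, in which case it has the law labeled $\pm$. Otherwise it is *ordinary*, with $U_{dn}=e^{tx_n}$ and $t\sim f/(1-p)$. Put $W_{dn}=U_{dn}e^{\mp\delta x_n}$. Then $\theta_d$ has density $g_\pm(\cdot\pm\delta)$.

*Both systems lie in $\mathcal P$.* We have
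$$H-g_+=\min\{\varrho^\beta+p(q_--q_+)_+,\ H-pq_+\}.$$
The second entry lies in $[H/2,H]$. The first is comparable to $|t-\delta|^\beta$, as (14) shows in three regions:

- If $|t-\delta|\le\delta/2$, it equals $|t-\delta|^\beta$.
- If $|t+\delta|\le\delta/2$, it is comparable to $\delta^\beta$.
- Elsewhere, $\varrho\le|t-\delta|\le5\varrho$ and $pq_-\le C\varrho^\beta$.

The argument for $g_-$ is symmetric. Hence (A1) and (A3) hold.

All positive moments of $U_{dn}$ are bounded, and $EU_{dn}^{-\gamma}\le C(1+pu^{-\gamma})=2C$. Also,
$$V_{dn}^{-1}\le1+U_{dn}^{-1}D^{-1}\sum_{d'\ne d}U_{d'n}.$$
Independence of the rows gives $EV_{dn}^{-\gamma}\le C$, and (A2) follows from Markov's inequality.

*Reduction to testing.* Reveal, in addition to the counts, which rows are hidden and the entries of $U$ in the ordinary rows. The two hypotheses remain within total variation distance $D\Delta\to0$. The statistic
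$$T=\sum_nc_n\log\sum_{d\text{ ordinary}}U_{dn}$$
is observed. When at least half the rows are ordinary,
$$|\theta^\perp-(T\mp\delta)|\le CD^{-1}\sum_n|c_n|\sum_{d\text{ hidden}}U_{dn}.$$
The right side has mean at most $Cp$, so it exceeds $\delta/2$ with probability at most $C\delta^\beta$.

Outside these exceptional events, an estimate within $\delta/2$ of $\theta^\perp$ identifies the hypothesis by comparison with $T$. The two error probabilities therefore sum to at least $1-C\delta^\beta-o(1)$.

For $\theta_d$, use $T=\sum_nc_n\log U_{dn}$. It is observed with probability $1-p$, and $\theta_d=T\mp\delta$. ∎

**Lemma 8.** *Fix $N_1$ and a continuous, compactly supported density $g$. Let $W_{dn}=e^{\theta_dx_n}$ with independent $\theta_d\sim g$, and let $m\ge1$. There is $c>0$ such that, for large $D$, every estimator of $\theta_d$ errs by at least $cm^{-1/2}$ with probability at least $1/4$.*

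*Proof.* In the Poisson experiment with $U=W$, all information about $\theta_d$ is in one $\mathrm{Poisson}(N_1m'e^{\theta_d})$ count. Put $\delta=cm^{-1/2}$. For small $c$, its laws at $t$ and $t+2\delta$ are within total variation distance $1/4$, for all $t$ in the support of $g$.

Let $e(t)$ be the probability of an error of at least $\delta$ given $\theta_d=t$. Then $e(t)+e(t+2\delta)\ge3/4$, and so
$$2\int ge\ge\tfrac34\int\min\{g(t),g(t+2\delta)\}\,dt\ge\tfrac23$$
for small $c$. ∎

The systems in Lemma 8 satisfy (A2) for every $\gamma$. They belong to $\mathcal P$ when $g$ is the density of the form $(H-|t|^\beta)_+$.

**Proof of necessity in Theorem 2.** (i) Pass to a subsequence on which $m\log(DN_1)$ is bounded and $N_1$ is either constant or divergent. Use pair (a) of Lemma 6 in the first case and pair (b) in the second. A sufficiently small fixed $\delta$ gives $D\Delta\to0$, so Lemma 7 applies.

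(ii) Pass to a subsequence on which $m\log(1+N_1)$ is bounded and $N_1$ is either constant or divergent. If $N_1$ is constant, then $m$ is bounded. Raise it to one if necessary and apply Lemma 8.

If $N_1\to\infty$, use pair (b), with a fixed $\delta$ so small that $CN_1\exp\{-c/(mu)\}\to0$. Modify the construction in Lemma 7 as follows. Give each hidden row its own independent fair sign, take $W=U$, and put
$$f=(H-|t|^\beta-p\bar q)_+,\qquad\bar q=(q_++q_-)/2.$$
Then $H-g=\min(|t|^\beta,H-p\bar q)$, and the system belongs to $\mathcal P$ as before.

Condition on row $d$ being hidden, and reveal its variable $\zeta$. The bound in Lemma 6(b) was proved given $\zeta$, so the sign of the row cannot be guessed with probability above $1/2+o(1)$. Yet $\theta_d-\zeta\to\pm\delta$ in probability, according to that sign. Every estimator therefore errs by at least $\delta/2$ with probability at least $p/2-o(1)$. ∎

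**Proof of the lower bounds in Theorem 3.** It is enough to treat each term of the rate separately.

Take pair (a) with $\delta=c_1(m\log D)^{-a}$. Since $u\delta^2=\delta^{1/a}$, we have $mu\delta^2=c_1^{1/a}/\log D$. For small $c_1$ this gives $D\Delta\to0$. Lemma 7 yields the term $(m\log D)^{-a}$ for both targets.

Next take $\delta=c_1D^{-1/(2\beta+1)}$. Let $q_\pm$ be triangular densities of half-width $\delta$ centered at $\pm\delta$, and define $g_\pm$ as in Lemma 7. Put $U_{dn}=e^{t_dx_n}$ with independent $t_d\sim g_\pm$, and $W_{dn}=U_{dn}e^{\mp\delta x_n}$. Both systems lie in $\mathcal P$.

We have $\chi^2(g_+,g_-)\le Cp^2/\delta=C\delta^{2\beta+1}$. For small $c_1$, the two laws of $U$ are therefore within total variation distance $1/4$. Given $U$, the counts have the same law under both hypotheses, and each target equals a known function of $U$ plus $\mp\delta$. The two-point argument gives the term $D^{-1/(2\beta+1)}$.

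Lemma 8 supplies the term $m^{-1/2}$ in part (ii). ∎

## Supplementary Section 3. Lemmas and Proofs for the Sparse SSRV

In this section $N$ is fixed, and $\varphi_h$ is the normal density with mean zero and standard deviation $h$. Represent the Dirichlet draws by normalizing variables $G_{dn}\sim\mathrm{Gamma}(Y_{dn}+\alpha,1)$, independent given $(W,Y)$. Then
$$\tilde\theta^\parallel_d=X_d-\theta^\perp-T,\qquad X_d=\theta_d+\sum_nc_n\log\frac{G_{dn}}{\mu_{dn}},\qquad T=\sum_nc_n\log\frac{\sum_dG_{dn}}{\lambda_n}.\tag{15}$$
Since $\sum_dG_{dn}\sim\mathrm{Gamma}(\lambda_n+D\alpha,1)$, we have $T=O_p(m^{-1/2})$ when $m\to\infty$.

The logarithm of a $\mathrm{Gamma}(z,1)$ variable has mean $\log z+O(1/z)$. Hence, if $m\to\infty$ and $\min_n\mu_{dn}\to\infty$ in probability,
$$E(\tilde\theta^\parallel_d\mid Y)-\theta^\parallel_d=o_p(1).\tag{16}$$

**Lemma 9.** *For $0<z\le1$,*
$$P\{|\log(G_{dn}/\mu_{dn})|>z\mid W\}\le2^{\alpha+1}\exp(-\mu_{dn}z^2/32).$$

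*Proof.* Omit the indices. For $|s|\le1/2$,
$$E(e^{sG}\mid W)\le(1-s)^{-\alpha}e^{\mu s/(1-s)}\le2^\alpha e^{\mu s+2\mu s^2}.$$
The event in the lemma implies $|G-\mu|>\mu z/2$. Apply Chernoff's bound with $s=\pm z/8$. ∎

The next lemma produces the false peak. Let $m\to\infty$, and put $w=m^{-\gamma/(2\gamma+1)}$ and $u=w^{1/\gamma}$, so that $mu=w^{-2}$. Take a compactly supported $g$ satisfying (A1), and fix $t_*>0$. Call a taxon *rare* if $|\theta_d-t_*|\le w$. Put $v_d=u$ for rare taxa and $v_d=1$ for the others. With sample 1 a case, define
$$W_{d1}=v_de^{N_1\theta_d},\qquad W_{dn}=v_d\quad(n\ge2).\tag{17}$$
The LFCs are the $\theta_d$. Condition (A2) holds because $EV_{dn}^{-\gamma}\le C(1+wu^{-\gamma})=2C$. Put $b_1=1/Ee^{N_1\theta_1}$ and $b_n=1$ for $n\ge2$.

**Lemma 10.** *In system (17), replace the counts by independent $\mathrm{Poisson}(m_nW_{dn})$ variables, where the $m_n$ are deterministic and $m_n/m\to b_n$. Let $q$ be the density of $X_d=\sum_nc_n\log(G_{dn}/m_n)$. Suppose that $h\le C_0w$. For every sufficiently small $t_*>0$, the density $q$ is uniformly bounded, and*
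$$\sup_{|t-t_*|\ge t_*/3}q*\varphi_h(t)\le g(0)+o(1),\qquad\liminf\ \sup_tq*\varphi_h(t)>g(0).$$

*Proof.* Omit the index $d$.

*Each kind of taxon contributes at most $g(0)+o(1)$ to $q$.* Fix one kind. On that event, the logarithm of the Poisson mean in sample 1 has a subdensity bounded by $g(0)/N_1$. The mean itself is at least some $\mu_0\to\infty$. Uniformly in $y\ge0$,
$$\int_{\mu_0}^\infty\operatorname{poi}(y;\mu)\frac{d\mu}\mu\le\frac{1+o(1)}{y+\alpha},$$
because the integral is at most $1/y$ for $y\ge1$ and tends to zero for each fixed $y$. The subdensity of $\log G_1$ at $\log z$ is therefore at most
$$\{1+o(1)\}\frac{g(0)}{N_1}\sum_{y\ge0}\frac{z^{y+\alpha}e^{-z}}{\Gamma(y+\alpha+1)}.$$
The sum is the $\mathrm{Gamma}(\alpha,1)$ distribution function at $z$, so it is at most one. Now multiply $\log G_1$ by $c_1=1/N_1$ and add the other samples, which are independent of it given the kind. This proves the claim.

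*Rare taxa contribute $o(1)$ on $|t-t_*|\ge t_*/4$.* Put $\omega=Y_1+\alpha$, and let $X'$ be $X$ with $G_1$ replaced by $\omega$. Given that the taxon is rare, $X'\to t_*$ in probability and $E\omega\le Cw^{-2}$.

By Stirling's bound, the conditional density of $\log(G_1/\omega)$ at $z$ is at most
$$\sqrt\omega\,\exp\{-\omega(e^z-1-z)\}.$$
When $|X'-t_*|\le t_*/8$, the relevant $z$ is bounded away from zero, so this is at most a constant. The complementary event contributes $o(1/w)$, by the Cauchy–Schwarz inequality. A taxon is rare with probability $O(w)$, which proves the claim.

Since $h\to0$, these two claims give the boundedness of $q$ and the first inequality.

*The false peak.* Condition on $\theta=t_*+wy$. If $|y|>1$, then $(X-\theta)/w\to0$ in probability, since $mw^2\to\infty$. If $|y|<1$, it converges in law to a centered normal variable with variance
$$s^2=2c_1^2e^{-N_1t_*}/b_1+2\sum_{n\ge2}c_n^2.$$
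For fixed $z$, Fatou's lemma gives
$$\liminf q*\varphi_{C_0w}(t_*+wz)\ge g(t_*)\Big[1+\int_{-1}^1\big(\varphi_{\sqrt{C_0^2+s^2}}-\varphi_{C_0}\big)(z-y)\,dy\Big].$$
Choose $z$ so large that the bracket exceeds one when $t_*=0$. By continuity, the right side exceeds $g(0)$ for small $t_*>0$.

Finally, $q*\varphi_{C_0w}$ is a smoothing of $q*\varphi_h$, so the supremum of $q*\varphi_h$ is at least as large. ∎

**Proof of Theorem 1.** (i) Condition (1) implies $\mu_{dn}\to\infty$ in probability. By Jensen's inequality over $d$, it also implies $m\to\infty$.

Write $f_h(t;X)=D^{-1}\sum_d\varphi_h(t-X_d)$. If $|X_d-\theta_d|\le\eta h$ with $\eta\le1$, then
$$|\varphi_h(t-X_d)-\varphi_h(t-\theta_d)|\le C\eta\,\varphi_{2h}(t-\theta_d).$$
It follows that
$$\|f_h(\cdot;X)-f_h(\cdot;\theta)\|_\infty\le C\eta\|f_{2h}(\cdot;\theta)\|_\infty+\frac{\#\{d:|X_d-\theta_d|>\eta h\}}{Dh}.$$
The last term tends to zero in mean, by Lemma 9 and (1).

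Theorem 3A of Parzen (1962) implies that the Gaussian kernel estimate of a uniformly continuous density is uniformly consistent when $h\to0$ and $Dh^2\to\infty$. Apply it at $h$ and $2h$, and then let $\eta\downarrow0$. This gives $\|f_h(\cdot;X)-g\|_\infty=o_p(1)$.

By (15), $\psi(\tilde\theta^\parallel)$ maximizes $f_h(t+\theta^\perp+T;X)$ over $t\in I$. At $t=-\theta^\perp$ this function tends to $g(0)$. Since $\sup_{|t|\ge\epsilon}g(t)<g(0)$ for each $\epsilon>0$, we obtain $\psi(\tilde\theta^\parallel)+\theta^\perp=o_p(1)$.

On the event $-\theta^\perp\in I$, this error is bounded by the length of $I$. Its expectation given $(W,Y)$, which is $\theta^\perp-\bar\theta^\perp$, therefore tends to zero in probability. Equation (16) completes part (i).

(ii) Under (A2), $E\exp(-\eta h^2\mu_{dn})\le C(\eta mh^2)^{-\gamma}$. Sufficiency follows from part (i).

For necessity, pass to a subsequence on which $mh^{2+1/\gamma}$ is bounded. Choose $\epsilon_0>0$ with $[-3\epsilon_0,3\epsilon_0]\subset I$, and choose $g$ supported in $[-\epsilon_0,\epsilon_0]$. Both the system of Lemma 8 and system (17) then have $|\theta^\perp|\le\epsilon_0$. If $m$ is bounded along a further subsequence, Lemma 8 rules out every estimator.

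Otherwise $m\to\infty$ and $h\le C_0w$ for some $C_0$. Also $m\le D^C$, because $Dh^2\to\infty$. Use system (17), with $t_*<\epsilon_0$ as in Lemma 10.

Let $I'$ be the closed $2\epsilon_0$-neighborhood of $I$, and put $X^\circ_d=\sum_nc_n\log(G_{dn}/b_n)$. Let $\mathcal E$ be the event that every maximizer of $f_h(\cdot;X^\circ)$ over $I'$ lies within $t_*/2$ of $t_*$.

*The Poisson model.* In the model of Lemma 10, the $X^\circ_d$ differ from the $X_d$ by a common deterministic $o(1)$ shift. The variables $\varphi_h(t-X^\circ_d)$ are independent, are bounded by $1/h$, and have variance at most $C/h$. Apply Bernstein's inequality on a grid of mesh $h^3$, and use the Lipschitz constant $C/h^2$ between grid points. Lemma 10 then gives
$$P(\mathcal E^c)\le Ch^{-3}e^{-cDh}.\tag{18}$$
This is smaller than every power of $1/D$. It holds uniformly over $(m_n)$ in any prescribed $o(m)$ neighborhood of $(mb_n)$, since Lemma 10 applies to every such sequence.

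*The multinomial model.* With probability tending to one, the vector $(\lambda/\sum_dW_{dn})_n$ lies in a neighborhood of this kind. Round it to a vector $(m_n)$ on the grid of mesh $D^{-2}$. Given $W$, the multinomial law is the corresponding Poisson law conditioned on all column totals being $\lambda$.

The means of these totals are within one of $\lambda$, so the conditioning event has probability at least $c\lambda^{-N/2}$. Both $\lambda$ and the number of possible rounded vectors are bounded by powers of $D$. Multiplying (18) by $C\lambda^{N/2}$ and summing over those vectors shows that $P(\mathcal E)\to1$ in the multinomial model.

In that model $\tilde\theta^\parallel_d=X^\circ_d-\theta^\perp+o_p(1)$, with a remainder common to all $d$. Hence $\psi(\tilde\theta^\parallel)\ge-\theta^\perp+t_*/3$ with probability tending to one. As $\psi$ is bounded,
$$\bar\theta^\perp\le\theta^\perp-t_*/3+o_p(1).$$
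By (16), $\bar\theta_d$ is inconsistent. In this example every expected count is at least $cw^{-2}\to\infty$. ∎

**Proof of Corollary 1.** By Lemma 9 and (A2), for fixed $M$ and large $m$,
$$P(|X_d-\theta_d|>Mm^{-1/2})\le C\sum_nEe^{-cM^2V_{dn}}\le CM^{-2\gamma}.$$
With (15), this gives $\tilde\theta^\parallel_d-\theta^\parallel_d=O_p(m^{-1/2})$. By Theorem 3 and Chebyshev's inequality, the scale draw is within $O_p(r_D)$ of $\theta^\perp$. Both bounds are uniform over $\mathcal P$. The conditional probability in the corollary therefore has mean tending to zero, and Markov's inequality completes the proof. ∎
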